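# When BIC Undoes the Grouping: Three-Step Estimation of a Pairwise Strategic Network Formation Model with a Selected Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoshino (2020) removes the incidental parameter bias from a pairwise network formation game by grouping the estimated sender and receiver effects and maximizing the likelihood again. The theory treats the numbers of groups as known, while the application selects them by BIC. We determine what the selected estimator does when the group model is true. We assume a dense network of $n$ agents, bivariate normal shocks, a continuously distributed dyad-specific covariate with a nonzero coefficient, and binary segmentation without repartitioning. If the search is unrestricted, BIC selects $n^{1/3+o(1)}$ groups on each side, and the estimator of the common parameters differs from the ungrouped maximum likelihood (ML) estimator by $o_P(1/n)$. It therefore has the same asymptotic bias and variance as if no grouping had been done. A bounded grid with room for surplus groups does not prevent overfitting, and in some designs it produces an error of order $n^{-1/2}$, against $1/n$ without grouping. A penalty of $3n$ per group recovers the oracle estimator.

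## 1 Introduction

Dyadic models of link formation commonly give every agent its own degree parameters. The ML estimator of the common coefficients then has a bias of order $1/n$, the same order as its standard error (Graham, 2017; Dzemski, 2019). One response is to suppose that the agents fall into a few latent groups. Once the groups are recovered, only finitely many parameters remain.

Hoshino (2020) follows this route for a directed network in which each pair of agents plays a complete-information game. The individual effects are estimated by ML, their sorted values are divided by binary segmentation (BS), and the model is estimated again with one parameter per group. With the true numbers of groups, the result is equivalent to the oracle estimator that knows the memberships. In the application to visa policies, the numbers of sender and receiver groups are instead chosen by BIC from $\{2,\ldots,7\}^2$. The selected pair is $(7,6)$, on the edge of the grid.

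In this paper, we ask what the estimator does when it is used in this way and the group model is exactly right. We work with bivariate normal shocks, bounded effects and covariates, and a relevant dyad-specific covariate that has a density. We use BS without its optional repartitioning stage. There are three findings.

1. With an unrestricted search, BIC selects $n^{1/3+o(1)}$ groups, and **the third-step estimator of the common parameters is asymptotically equivalent to the first-step estimator**. The fitted groups have about $n^{2/3}$ members on average, yet none of the bias is removed and no precision is gained.
2. With a bounded grid that allows surplus groups, BIC still overfits. We derive the limit of the estimator at scale $n^{-1/2}$ and show that it is nonzero in some designs. Grouping is then worse than not grouping by a factor of order $\sqrt n$.
3. The penalty per group must be at least of order $n$, and $3n$ suffices.

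The first finding is the main one, and it does not follow merely because the groups are fine. Rounding the first-step estimates to $n^{1/3}$ levels moves them by about $n^{-5/6}$, which is much larger than $1/n$. Equivalence requires these rounding errors to cancel. This is delicate because the cut points depend on the data, all the estimates are dependent, and the sender and receiver partitions interact in the likelihood. We obtain the cancellation by redrawing the dyads between two blocks of agents. Within a block, the estimates then become conditionally independent with smooth densities, up to an error of $n^{-6/5+o(1)}$. This is smaller than the remainder of their usual linear expansion.

Surplus groups have been studied mainly in panel data. Bonhomme and Manresa (2015) and Liu et al. (2020) give consistency results, and Cytrynbaum (2020) gives rate bounds. That a logarithmic penalty can be too light is also known. Su et al. (2016) and Wang and Su (2021) use heavier penalties for nonlinear panels, and Arora and Wagle (2026) show that BIC splits equal treatment effects once there are enough of them. Closest to our main theorem is Bonhomme et al. (2022), who discretize continuous heterogeneity with a growing number of groups and bound the error by a fixed-effects term plus an approximation error. Their clustering moments must reveal the underlying heterogeneity. Here the surplus groups sort estimation noise, and agents with different covariates share a group. To our knowledge, the limit distribution of such an estimator after selection has not been derived.

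Several ingredients are borrowed. The cube-root balance, and the idea that smooth noise makes rounding errors nearly uniform, come from quantization theory (Bennett, 1948; Gray and Neuhoff, 1998). Our redrawing argument is related to leave-one-out analysis (Chen et al., 2019). The first-step bias has the form found for other likelihoods by Fernández-Val and Weidner (2016), Dzemski (2019), and Yan et al. (2026).

**Organization of the paper:** Section 2 presents the model and its identification. Section 3 studies the estimator under an unrestricted search. Section 4 treats bounded grids and heavier penalties, and Section 5 concludes. The proofs are in the Appendix.

**Notation:** $|\cdot|$ denotes the Euclidean norm, the length of an interval, or the size of a finite set. $\Phi$ and $\Phi_2(\cdot,\cdot;\rho)$ are the standard univariate and bivariate normal distribution functions. The positive constants $c$ and $C$ may change from line to line. We abbreviate "with probability approaching one" to w.p.a.1.

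## 2 Model Setup and Identification

### 2.1 Pairwise strategic network formation model

The links within each pair form a pure-strategy Nash equilibrium:
$$
g_{i,j}=\mathbf 1\{Z_{i,j}^\top\beta_0+\alpha_0g_{j,i}+A_{0,i}+B_{0,j}\ge\epsilon_{i,j}\},\qquad i\ne j .
$$
Write $\theta=(\beta^\top,\alpha,\rho)^\top$, $\gamma_i=(A_i,B_i)^\top$, and $\vartheta=(\theta,\gamma_1,\ldots,\gamma_n)$.

**Assumption 2.1.** The pairs $(\epsilon_{i,j},\epsilon_{j,i})$ are i.i.d. across dyads, independent of the covariates, and standard bivariate normal with correlation $\rho_0$. The vector $\theta_0$ is interior to a compact set $\Theta\subset\{\alpha>0,\ |\rho|<1\}$.

Under complementarity, an equilibrium with a one-way link is unique. Hence $y_{i,j}=g_{i,j}(1-g_{j,i})$ does not depend on equilibrium selection. With $\pi_{i,j}=Z_{i,j}^\top\beta+A_i+B_j$, its conditional mean is $P_{i,j}=\Phi_2(\pi_{i,j},-\pi_{j,i}-\alpha;-\rho)$. The log-likelihood is
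$$
L_n(\vartheta)=\sum_{i<j}\ell_{i,j}(\vartheta),\qquad
\ell_{i,j}=y_{i,j}\ln P_{i,j}+y_{j,i}\ln P_{j,i}+(1-y_{i,j}-y_{j,i})\ln(1-P_{i,j}-P_{j,i}).
$$

### 2.2 Discrete heterogeneity and covariates

**Assumption 2.2.** Agent $i$ has a nonrandom type $x_i$ in a compact metric space, and the empirical distribution of the types converges weakly to $\mu$. There are continuous labels $k(x)\in\{1,\ldots,K_0^A\}$ and $l(x)\in\{1,\ldots,K_0^B\}$, each value having positive $\mu$-probability, such that $A_{0,i}=a_{0,k(x_i)}$ and $B_{0,i}=b_{0,l(x_i)}$. The $a_{0,k}$ are fixed and distinct, as are the $b_{0,l}$.

**Assumption 2.3.** We have $Z_{i,j}=(V_{i,j}^\top,z(x_i,x_j)^\top)^\top$ and $V_{i,j}=\bar V(x_i,x_j)+\eta_{i,j}$, where $\bar V$ and $z$ are continuous.

(i) The pairs $(\eta_{i,j},\eta_{j,i})$ are i.i.d. across dyads and exchangeable, with a bounded density of bounded support. The coefficient $\beta_{0,V}$ of $V_{i,j}$ is not the zero vector.

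(ii) If $z$ is present, $z(x_1,x_2)-z(x_1,x_4)-z(x_3,x_2)+z(x_3,x_4)$ has a nonsingular second-moment matrix under $\mu^{\otimes4}$.

A type collects an agent's attributes and latent labels. Condition (ii) prevents the individual effects from absorbing $z$. The simulation design of Hoshino (2020) satisfies these assumptions once its normal covariate is truncated. Probabilities below refer to both $\eta$ and $\epsilon$.

### 2.3 Identification

The parameter space consists of all $\vartheta$ with $\theta\in\Theta$ and $\max_{i,j}|A_i+B_j|\le M$, where $M>\max_{k,l}|a_{0,k}+b_{0,l}|$. Adding a constant to every $A_i$ and subtracting it from every $B_i$ changes neither the likelihood nor the estimated partitions. For the analysis, we therefore *center* parameters by requiring $\sum_i(A_i-A_{0,i})=0$. For a direction $\Delta=(t,d_1,\ldots,d_n)$ in the parameter space, let
$$
\|\Delta\|^2=|t|^2+\frac1n\sum_i|d_i|^2,\qquad \|\Delta\|_\infty=\max\{|t|,\max_i|d_i|\}.
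$$

**Theorem 2.1 (Identification).** *Under Assumptions 2.1–2.3, for all large $n$ and all centered $\vartheta$ in the parameter space,*
$$
\mathbb EL_n(\vartheta_0)-\mathbb EL_n(\vartheta)\ge cn^2\|\vartheta-\vartheta_0\|^2 .
$$

No separate condition is needed to identify $\rho_0$. The proof uses identification at infinity (Tamer, 2003), which analytic continuation makes available with bounded covariates.

## 3 Three-Step ML Estimation with a Selected Number of Groups

### 3.1 First-step ML estimator

Let $\hat\vartheta_n=(\hat\theta_n,\hat\gamma_1,\ldots,\hat\gamma_n)$ maximize $L_n$ over the parameter space.

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*
$$
\Omega_n^{-1/2}\{n(\hat\theta_n-\theta_0)-\kappa_n\}\overset d\to N(0,I),
$$
*where $\kappa_n$ and $\Omega_n$ are the nonrandom quantities in (A.1). The vector $\kappa_n$ is bounded, and the eigenvalues of $\Omega_n$ are bounded away from zero and infinity.*

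The term $\kappa_n/n$ is the incidental parameter bias. In the simulations of Hoshino (2020), the first-step bias of the coefficient on the dyad-specific covariate exceeds its standard deviation.

### 3.2 Binary segmentation and the information criterion

BS starts with a single cell containing the sorted $\hat A_i$. At each stage it takes the cell with the largest variance and cuts it into the two runs with the smallest total within-run sum of squares. Ties are broken arbitrarily. It stops at $K^A$ cells, and the same is done for the $\hat B_i$ with $K^B$ cells.

For $K=(K^A,K^B)$, let $\hat\vartheta_K$ maximize $L_n$ among parameters whose effects are constant on these cells, and let $\hat\theta_K$ be its common component. Define
$$
\hat K\in\arg\min_{1\le K^A\le\bar K^A,\ 1\le K^B\le\bar K^B}\{-2L_n(\hat\vartheta_K)+p_n(K^A+K^B)\}.
$$
The BIC values reported by Hoshino (2020) correspond to $p_n=\ln\{n(n-1)/2\}$, up to an additive constant.

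**Assumption 3.1.** We have $1\le p_n=n^{o(1)}$ and $n^{1/3+c}\le\bar K^A,\bar K^B\le n$ for some $c>0$.

This covers BIC and AIC with a full search.

**Theorem 3.2.** *Under Assumptions 2.1–2.3 and 3.1, $\ln\hat K^A/\ln n$ and $\ln\hat K^B/\ln n$ converge in probability to $1/3$.*

Roughly, $K$ cells lose $n/K^2$ in log-likelihood relative to the first step and cost $p_nK$ in penalty.

### 3.3 Post-grouping ML estimator

We first give a result that does not depend on the grouping algorithm. Call a cell *wide* if the first-step estimates in it span more than $n^{-5/6+1/100}$.

**Theorem 3.3.** *Suppose that Assumptions 2.1–2.3 hold. Partition the sorted $\hat A_i$ into runs, and likewise the sorted $\hat B_i$, in any data-dependent way. Suppose that each partition has at most $n^{1/3+1/100}$ cells w.p.a.1, and that the within-cell sums of squares of the wide cells total $o_P(1/n)$. Then the post-grouping ML estimator $\hat\theta_{\mathcal C}$ satisfies $n(\hat\theta_{\mathcal C}-\hat\theta_n)\overset p\to0$.*

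The selected BS partitions meet these conditions, which gives the main result.

**Theorem 3.4.** *Under Assumptions 2.1–2.3 and 3.1,*
$$
n(\hat\theta_{\hat K}-\hat\theta_n)\overset p\to0,\qquad
\Omega_n^{-1/2}\{n(\hat\theta_{\hat K}-\theta_0)-\kappa_n\}\overset d\to N(0,I).
$$

**Remark 3.5 (Counting parameters).** The third step has only $n^{1/3+o(1)}$ parameters, but it carries the bias of a model with $2n$ of them. The memberships have already recorded almost all of the first-step noise. For the same reason, the relevant variance is $\Omega_n$, which comes from the information matrix of the *ungrouped* model.

## 4 Bounded Grids and Heavier Penalties

### 4.1 A fixed number of surplus groups

Write $K_0=(K_0^A,K_0^B)$, and fix $K\ge K_0$ componentwise. Let $J(x)$ be the limiting $2\times2$ information per partner about the effects of an agent of type $x$. Draw $x\sim\mu$ and then $\xi=(\xi^A,\xi^B)\sim N(0,J(x)^{-1})$. This represents a scaled first-step error. Let $\sigma^2(x)$ be the conditional variance of $\xi^A$.

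A *configuration* $\tau$ assigns a finite set of cuts on the real line to each true sender group and each true receiver group. Population BS starts from the true groups and applies the BS rule to the laws of $\xi^A$ given $k(x)$, and separately to those of $\xi^B$ given $l(x)$. Let $\mathcal T_K$ be the set of its possible outputs with $K$ cells, over all ways of breaking ties.

Consider the pairs $(t,d)$ in which $d^A(x,\xi)$ is constant on the sender cells of $\tau$, $d^B(x,\xi)$ is constant on its receiver cells, and $\mathbb Ed^A=0$. Let $(t_\tau,d_\tau)$ maximize
$$
2\,\mathbb E[\xi^\top J(x)d]-Q((t,d),(t,d))\tag{4.1}
$$
over this finite-dimensional space, and let $\Lambda_\tau$ be the maximum. Here $Q$ is the limiting information form defined in Appendix A.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for fixed $K\ge K_0$ the set $\mathcal T_K$ is finite, and there are random $\tau_n\in\mathcal T_K$ such that*
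$$
\sqrt n(\hat\theta_K-\theta_0)=t_{\tau_n}+o_P(1),\qquad
\frac2n\{L_n(\hat\vartheta_K)-L_n(\vartheta_0)\}=\Lambda_{\tau_n}+o_P(1).
$$
*We have $\Lambda_\tau>0$ if and only if $K\ne K_0$. For $K=K_0$, BS returns the true groups w.p.a.1.*

Call a cut $s$ *unmatched* if $-s$ is not a cut of the same group. BS adds one cut at a time, so the first nonzero cut in a group is necessarily unmatched when it is made. Agents with different variances cross such a cut at different rates, and nothing on the other side compensates. The fitted effects can then vary systematically with covariates.

To state this precisely, call $h^A(x_i)+h^B(x_j)+\eta^\dagger_{i,j}$ a *placebo covariate* if its true coefficient is zero, $h=(h^A,h^B)$ is continuous, and the $\eta^\dagger_{i,j}$ are i.i.d. uniform on $[-1,1]$ and independent of everything else. Adding a placebo changes neither $J$ nor $\mathcal T_K$.

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.3 hold.*

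*(i) If $\tau$ has no unmatched cut, then $t_\tau=0$.*

*(ii) Suppose that $d_\tau^A$ jumps at an unmatched cut of sender group $k$, and that $\sigma(x)$ takes infinitely many values on the part of the support of $\mu$ with label $k$. If a placebo is added, its coordinate of $t_\tau$ is nonzero for every $h$ outside a closed hyperplane.*

*(iii) For every $K_0$, there is a design satisfying the assumptions in which, with $\bar K=(2K_0^A+1,K_0^B)$ and any $0\le p_n=o(n)$, we have $c\le\sqrt n\,|\hat\theta_{\hat K}-\theta_0|\le C$ w.p.a.1.*

### 4.2 The order of the penalty

**Theorem 4.3.** *Suppose that Assumptions 2.1–2.3 hold and that the grid, bounded or not, contains $K_0$.*

*(i) If $\liminf p_n/n>2$ and $p_n=o(n^2)$, then w.p.a.1 $\hat K=K_0$ and $\hat\theta_{\hat K}$ equals the oracle estimator.*

*(ii) If $0\le p_n=o(n)$ and $\bar K\ne K_0$, then w.p.a.1 $\hat K\ge K_0$ and $\hat K\ne K_0$.*

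**Remark 4.4 (The visa network).** Applied to the likelihood values behind the BIC table of Hoshino (2020), the penalty $p_n=3n$ selects $(3,2)$ rather than $(7,6)$. With $n=57$, this shows the sensitivity of the choice and does not establish the true numbers of groups.

## 5 Conclusion

Under our assumptions, selecting the groups by BIC over an unrestricted range returns the three-step estimator to its first step, including the bias that grouping was meant to remove. A bounded range can slow its rate of convergence. A sufficiently large penalty of order $n$ avoids both problems.

Several cases remain outside the analysis. Theorem 3.3 applies to any partition into runs, but we have verified its conditions only for plain BS, and not for the repartitioned version used in the visa application. The proof needs a continuous covariate, a dense network, and finitely many true groups. Finally, our remainder bounds decay slowly, so the theorems do not quantify the approximation in small networks.

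# Appendix

## A Notations

**Derivatives.** For $a=(a_1,a_2)^\top$, write $\check a=(a_2,a_1)^\top$. The function $\ell_{i,j}$ depends on $\vartheta$ only through $(\theta,\gamma_i+\check\gamma_j)$. Let $S_{i,j}(\vartheta)$ and $H_{i,j}(\vartheta)$ be its gradient and Hessian in this argument, and let $s_{i,j}$ be the last two entries of $S_{i,j}$. Superscripts $\theta$ and $\gamma$ select rows, and $\gamma\gamma$ selects the last $2\times2$ block. An omitted argument means $\vartheta_0$. Derivatives of any fixed order are uniformly bounded on the convex hull of the parameter space.

**Information.** For $\Delta=(t,d)$, put $\Delta_{i,j}=(t,d_i+\check d_j)$, and call $\Delta$ centered if $\sum_id_i^A=0$. Let $W(x_i,x_j)=-\mathbb EH_{i,j}=\mathbb ES_{i,j}S_{i,j}^\top$, which is continuous in the types. Define
$$
Q_n(\Delta,\Delta')=\frac1{n^2}\sum_{i<j}\Delta_{i,j}^\top W(x_i,x_j)\Delta'_{i,j},\quad
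J_i=\frac1n\sum_{j\ne i}W^{\gamma\gamma}(x_i,x_j),\quad
\xi_i=\frac{J_i^{-1}}{\sqrt n}\sum_{j\ne i}s_{i,j}.
$$
The limiting versions are $J(x)=\int W^{\gamma\gamma}(x,x')\mu(dx')$ and $Q(\Delta,\Delta')=\frac12\mathbb E[\Delta_{1,2}^\top W(x_1,x_2)\Delta'_{1,2}]$, where 1 and 2 index independent copies of $(x,\xi)$.

For a vector $a$, let $\phi$ be the centered direction satisfying $Q_n(\phi,(t,d))=a^\top t$ for all $(t,d)$. Let $\dot H_{i,j}$ be the derivative of $H^{\gamma\gamma}_{i,j}$ along $\phi$. Then
$$
a^\top\Omega_na=Q_n(\phi,\phi),\qquad
a^\top\kappa_n=\frac1{n^2}\sum_{i\ne j}\mathbb E\Big[s_{i,j}^\top J_i^{-1}H^\gamma_{i,j}\phi_{i,j}+\tfrac12\operatorname{tr}(J_i^{-1}\dot H_{i,j})\Big].\tag{A.1}
$$

**Orders.** An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le n^\varepsilon a$ w.o.p. for each $\varepsilon>0$, uniformly in all indices. Such bounds hold simultaneously over polynomially many indices. Finally, put
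$$
Y_i=\sqrt n\,\hat\gamma_i,\qquad q=n^{4/5},\qquad \lambda=\sqrt{q/n}=n^{-1/10},\qquad\delta=qn^{-3/2}=n^{-7/10}.
$$

## B Proofs of Theorems

**Proof of Theorem 2.1.** Write the two indices of a dyad as $\eta^\top\beta_V+u$ and $\eta'^\top\beta_V+u'$, where $u$ and $u'$ collect the nonrandom terms. The dyad is then a model with parameter $(\beta_V,\alpha,\rho,u,u')$.

Suppose that a second parameter value gives the true $P_{i,j}$ and $P_{j,i}$ almost surely. These functions are analytic in $(\eta,\eta')$, which has a density, so they agree everywhere. In particular, $\beta_V\ne0$. Send $\eta'$ to infinity along a ray on which $\eta'^\top\beta_{0,V}\to-\infty$ and $|\eta'^\top\beta_V|\to\infty$. The true $P_{i,j}$ tends to $\Phi(\eta^\top\beta_{0,V}+u_0)$, while the other tends to zero or to $\Phi(\eta^\top\beta_V+u)$. Thus $\beta_V=\beta_{0,V}$ and $u=u_0$. By symmetry, $u'=u_0'$. Letting $\eta^\top\beta_V\to\infty$ gives $\alpha=\alpha_0$, and strict monotonicity of $\Phi_2$ in the correlation gives $\rho=\rho_0$.

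The information matrix of the dyad is also nonsingular. Indeed, along a null direction the derivatives of $P_{i,j}$ and $P_{j,i}$ vanish identically. As one argument of $\Phi_2$ tends to $+\infty$, the derivatives in that argument and in $\rho$ decay at a Gaussian rate. The same limits therefore show, in the same order, that each component of the direction is zero.

By compactness, the Kullback–Leibler divergence of the dyad is at least $c$ times the squared change in $(\beta_V,\alpha,\rho,u,u')$, for $\theta\in\Theta$ and $(u,u')$ in any bounded set. Writing $\vartheta-\vartheta_0=(t,d)$, the total divergence is thus at least
$$
cn^2(|t_V|^2+t_\alpha^2+t_\rho^2)+c\sum_{i\ne j}\{z(x_i,x_j)^\top t_z+d_i^A+d_j^B\}^2 .
$$
Double differences over quadruples of agents remove $d$, so Assumption 2.3(ii) bounds the last sum below by $cn^2|t_z|^2$. Since $z$ is bounded, that sum is also at least $c\sum_{i\ne j}(d_i^A+d_j^B)^2$. For centered $d$, we have $\sum_{i\ne j}(d_i^A+d_j^B)^2\ge(n-2)\sum_i|d_i|^2$. ∎

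It follows that $Q_n(\Delta,\Delta)\ge c\|\Delta\|^2$ for centered $\Delta$, and that $J_i\ge cI$. The same argument gives $Q(\Delta,\Delta)\ge c(|t|^2+\mathbb E|d|^2)$ when $\mathbb Ed^A=0$. None of these bounds uses distinctness of the group effects.

**Lemma B.1.** *The following hold w.o.p., uniformly over centered $\vartheta$ in the parameter space.*

*(i) $L_n(\vartheta)-L_n(\vartheta_0)\le-cn^2\|\vartheta-\vartheta_0\|^2+O_\prec(n^{3/2})$.*

*(ii) For all $\Delta,\Delta'$,*
$$
|n^{-2}\nabla^2L_n(\vartheta)[\Delta,\Delta']+Q_n(\Delta,\Delta')|\le\{C\|\vartheta-\vartheta_0\|_\infty+O_\prec(n^{-1/2})\}\|\Delta\|\|\Delta'\|.
$$

*(iii) $\|\hat\vartheta_n-\vartheta_0\|_\infty\le\varepsilon$ for any fixed $\varepsilon>0$, and*
$$
c\min\{n^2\|\vartheta-\hat\vartheta_n\|^2,n\}\le L_n(\hat\vartheta_n)-L_n(\vartheta)\le Cn^2\|\vartheta-\hat\vartheta_n\|^2.\tag{B.1}
$$
*The upper bound does not require centering.*

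*Proof.* (i) Apply Hoeffding's inequality on a grid of mesh $1/n$, which has $\exp(Cn\ln n)$ points, and use Theorem 2.1.

(ii) Bounded third derivatives reduce the claim to $\vartheta=\vartheta_0$. The row sums $\sum_j(H_{i,j}-\mathbb EH_{i,j})$ are $O_\prec(\sqrt n)$. The remaining off-diagonal part has operator norm $O_\prec(\sqrt n)$, by Hoeffding's inequality on a net of the unit sphere.

(iii) Fix a small $\varepsilon$, and let $L_n(\vartheta)\ge L_n(\hat\vartheta_n)-n$. By (i), $\|\vartheta-\vartheta_0\|\prec n^{-1/4}$. Hence $\mathcal D=\{i:|\gamma_i-\gamma_{0,i}|>\varepsilon\}$ has size $O_\prec(\sqrt n)$. Resetting all agents in $\mathcal D$ to their true effects gives a feasible point. It increases $L_n$ by
$$
\sum_{i\in\mathcal D}\Big[\sum_{j\ne i}\{\ell_{i,j}(\theta_0,\gamma_{0,i}+\check\gamma_{0,j})-\ell_{i,j}(\theta_0,\gamma_i+\check\gamma_{0,j})\}+O_\prec(n^{3/4})\Big].
$$
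By the dyad-level divergence bound and Hoeffding's inequality on a grid for $\gamma_i$, each bracket is at least $c\varepsilon^2n$. Thus $\mathcal D$ is empty whenever $L_n(\hat\vartheta_n)-L_n(\vartheta)<c\varepsilon^2n$. In particular, $\hat\vartheta_n$ is interior and $\nabla L_n(\hat\vartheta_n)=0$. The lower bound in (B.1) now follows from (ii), and the upper bound from bounded second derivatives. ∎

We use two further facts repeatedly. First, fix $i$ and a set $\mathcal S$ not containing $i$. If the bounded matrices $c_j$ depend only on dyads containing $i$, then
$$
\sum_{j\in\mathcal S}c_j\xi_j\prec|\mathcal S|^{1/2}.\tag{B.2}
$$
The terms $s_{j,i}$ contribute at most $C|\mathcal S|/\sqrt n$. Given the dyads of $i$, the rest is a sum of at most $n|\mathcal S|$ independent mean-zero terms of size $O(n^{-1/2})$.

Second, let $\bar H_{i,j}$ be the Hessians averaged along a segment in a small sup-norm neighborhood of $\vartheta_0$. Suppose that $R=(t,d)$ solves
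$$
\frac1{n^2}\sum_{i<j}\bar H^\theta_{i,j}R_{i,j}=v_0,\qquad\frac1n\sum_{j\ne i}\bar H^\gamma_{i,j}R_{i,j}=v_i\quad(1\le i\le n).\tag{B.3}
$$
Then w.o.p.
$$
\|R\|\le C\Big(\|v\|+\Big|\frac1n\sum_id_i^A\Big|\Big),\qquad|d_i|\le C(|v_i|+\|R\|).\tag{B.4}
$$
For the first bound, center $R$, take its inner product with the equations, and use Lemma B.1(ii). The second follows from equation $i$, because $-n^{-1}\sum_j\bar H^{\gamma\gamma}_{i,j}\ge cI$.

**Lemma B.2.** *$\|\hat\vartheta_n-\vartheta_0-n^{-1/2}(0,\xi_1,\ldots,\xi_n)\|_\infty\prec1/n$.*

*Proof.* Hoeffding's inequality gives $\xi_i\prec1$ and $n^{-1}\sum_i\xi_i\prec n^{-1/2}$. At $\tilde\vartheta=\vartheta_0+n^{-1/2}(0,\xi)$, Taylor expansion and (B.2) give
$$
\partial_{\gamma_i}L_n(\tilde\vartheta)=n^{-1/2}\Big(nJ_i+\sum_jH^{\gamma\gamma}_{i,j}\Big)\xi_i+n^{-1/2}\sum_jH^{\gamma\gamma}_{i,j}\check\xi_j+O_\prec(1)\prec1,
$$
$$
\partial_\theta L_n(\tilde\vartheta)=\sum_{i<j}S^\theta_{i,j}+n^{-1/2}\sum_i\sum_{j\ne i}H^\theta_{i,j}(0,\check\xi_j)+O_\prec(n)\prec n.
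$$
Thus $\hat\vartheta_n-\tilde\vartheta$ solves (B.3) with $\|v\|_\infty\prec1/n$, and (B.4) applies. ∎

**Proof of Theorem 3.1.** The argument for (B.4), applied to the expected Hessian, gives $\|\phi\|_\infty\le C|a|$. This bounds $\kappa_n$, and the bounds on $\Omega_n$ follow from those on $Q_n$.

Expand $0=n^{-1}\nabla L_n(\hat\vartheta_n)[\phi]$ to second order. The expected Hessian contributes exactly $-na^\top(\hat\theta_n-\theta_0)$. In the other terms, Lemmas B.1(ii) and B.2 allow us to replace $\hat\vartheta_n-\vartheta_0$ by $n^{-1/2}(0,\xi)$. The terms involving both $\xi_i$ and $\xi_j$ for $i\ne j$ are negligible by (B.2). With $\psi_i=n^{-1/2}\sum_j(H^\gamma_{i,j}-\mathbb EH^\gamma_{i,j})\phi_{i,j}$, we obtain
$$
na^\top(\hat\theta_n-\theta_0)=\frac1n\sum_{i<j}S_{i,j}^\top\phi_{i,j}+\frac1n\sum_i\Big[\xi_i^\top\psi_i+\frac12\xi_i^\top\Big(\frac1n\sum_j\mathbb E\dot H_{i,j}\Big)\xi_i\Big]+O_\prec(n^{-1/2}).
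$$
The first term has variance $a^\top\Omega_na$ and satisfies Lindeberg's condition. The second has mean $a^\top\kappa_n$. Its summands have bounded variances, and any two become independent when their shared dyad is deleted. Deletion changes each by $O(n^{-1/2})$ in $L^2$, so the variance of their average tends to zero. ∎

The next lemma is the key step. Divide the agents into fixed blocks with sizes between $q$ and $2q$.

**Lemma B.3.** *On an enlarged probability space, there are vectors $U_i\in\mathbb R^2$ and, for each block $\mathcal B$, a $\sigma$-field $\mathcal F_{\mathcal B}$ with the following properties.*

*(i) $Y_i-U_i\prec\delta$.*

*(ii) Given $\mathcal F_{\mathcal B}$, the $U_i$ with $i\in\mathcal B$ are independent, and $U_i-\mathbb E[U_i\mid\mathcal F_{\mathcal B}]\prec\lambda$ conditionally.*

*(iii) $U_i$ has a conditional density $f_i$ whose square root is $C\lambda^{-2}$-Lipschitz. Each marginal of $f_i$ is bounded by $C/\lambda$ and has a $C\lambda^{-3/2}$-Lipschitz square root.*

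*Proof. Step 1: Redrawing.* Fix $\mathcal B$ and another block $\mathcal B'$. Write $i\sim j$ if one agent is in each. Replace the covariates and shocks of these dyads by independent copies, and mark all quantities for the new network with a star. Let $\mathcal F_{\mathcal B}$ be generated by the starred covariates and shocks. The original dyads $i\sim j$ are independent of $\mathcal F_{\mathcal B}$, and Lemma B.2 applies to both networks.

Put $e_i=\xi_i-\xi_i^*$. It is $O_\prec(\lambda)$ on $\mathcal B\cup\mathcal B'$ and zero elsewhere. Only $O(q^2)$ dyads are redrawn, and $O(q)$ of them contain any given agent. The proof of (B.2) therefore gives $n^{-1}\sum_{j\ne i}c_je_j\prec\delta$, and similarly $n^{-1}\sum_je_j\prec\delta$.

Let $D=\sqrt n(\hat\vartheta_n-\hat\vartheta_n^*)$ and $R=D-(0,e)$. Lemma B.2 gives $\|D\|_\infty\prec\lambda$. Average the original Hessians along the segment between the two estimators. Since $\bar H_{i,j}=H_{i,j}+O_\prec(n^{-1/2})$,
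$$
\frac1n\sum_{j\ne i}\bar H_{i,j}(0,\check e_j)\prec\delta\quad\text{for every }i.\tag{B.5}
$$
By the two sets of first-order conditions, $D$ solves (B.3) with right-hand side $-G$, where
$$
G_0=n^{-3/2}\partial_\theta(L_n-L_n^*)(\hat\vartheta_n^*),\qquad
G_i=n^{-1/2}\sum_{j\sim i}(s_{i,j}-s^*_{i,j})(\hat\vartheta_n^*).
$$

*Step 2: Approximation.* For $i\in\mathcal B\cup\mathcal B'$, expansion around $\vartheta_0$ gives
$$
G_i=J_ie_i+\frac1n\sum_{j\sim i}(H_{i,j}-H^*_{i,j})^{\gamma\gamma}(\xi_i^*+\check\xi_j^*)+O_\prec(\delta)=J_ie_i+O_\prec(\delta/\lambda).
$$
Here we used Hoeffding's inequality, (B.2) conditional on both versions of the dyads of $i$, and $\sqrt q/n=\delta/\lambda$. In the same way,
$$
G_0\prec n^{-3/2}(q+q^{3/2}n^{-1/2}+q^2/n)\prec\delta.
$$
Also $n^{-1}\sum_j\bar H^{\gamma\gamma}_{i,j}e_i=-J_ie_i+O_\prec(\delta/\lambda)$.

Together with (B.5), these bounds show that $R$ solves (B.3) with $v_i\prec\delta/\lambda$ on $\mathcal B\cup\mathcal B'$, and with all other entries, including $v_0$, of order $O_\prec(\delta)$. The two blocks contain a fraction $O(\lambda^2)$ of the agents. Hence $\|v\|\prec\delta$, and (B.4) gives $\|R\|\prec\delta$.

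For $i\in\mathcal B$, equation $i$ for $D$ now reads
$$
-\Big(\frac1n\sum_j\bar H^{\gamma\gamma}_{i,j}\Big)D_i=G_i+O_\prec(\delta).
$$
Let $\hat J_i^*=-n^{-1}\sum_jH^{*\gamma\gamma}_{i,j}(\hat\vartheta^*_n)$, which is $\mathcal F_{\mathcal B}$-measurable. It differs from the matrix on the left by $O_\prec(\|D\|_\infty/\sqrt n+\sqrt q/n+\delta)=O_\prec(\delta/\lambda)$. Since $D_i\prec\lambda$, part (i) holds with
$$
U_i=\sqrt n\,\hat\gamma_i^*+(\hat J_i^*)^{-1}G_i+\zeta_i/n,
$$
where the $\zeta_i$ are new independent standard normal vectors. We use this definition on the $\mathcal F_{\mathcal B}$-measurable event that $\hat\vartheta_n^*$ is in a small fixed sup-norm neighborhood of $\vartheta_0$ and all $\hat J_i^*\ge cI$. This event holds w.o.p. Outside it, set $U_i=\lambda\zeta_i$, which satisfies (ii) and (iii). Part (ii) follows in general from Hoeffding's inequality and the fact that different $i\in\mathcal B$ use disjoint dyads.

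*Step 3: Smoothness.* We first note that $\ln\Phi_2$ has a negative definite Hessian in its two arguments. For $X\sim N(0,\Sigma)$ and an orthant $O$, this Hessian is $\Sigma^{-1}\{\operatorname{Cov}(X\mid X\in O)-\Sigma\}\Sigma^{-1}$. A standardized linear form $T$ of $X$ has conditional density proportional to $\Phi'(t)h(t)$, where $h(t)=\Pr(X\in O\mid T=t)$. The function $h$ is bounded and nonconstant. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Integration by parts gives
$$
\operatorname{Var}(T\mid O)-1=\frac{\int\{t-\mathbb E(T\mid O)\}\Phi'(t)\,dh(t)}{\int\Phi'h}<0,
$$
since $(\ln h)'$ is nonincreasing and $\ln h$ is not affine on $\mathbb R$.

Now fix $\vartheta$ near $\vartheta_0$. On the event $y_{i,j}=1$, the score $s_{i,j}(\vartheta)$ is the gradient of $\ln P_{i,j}$ in the two indices. This map is injective, with Jacobian bounded away from zero on compact sets. The indices have a bounded density by Assumption 2.3(i). Thus the law of $s_{i,j}(\vartheta)$ has a component of mass at least $c$ with a bounded density on a bounded set.

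For any phase, the part of this set on which $\omega^\top s$ is within $\varepsilon\min(1,|\omega|)$ of that phase modulo $2\pi$ has area $O(\varepsilon)$. The characteristic function of the score therefore has modulus at most $\exp\{-c\min(1,|\omega|^2)\}$. The conditional characteristic function of $U_i$ consequently has modulus at most
$$
\exp\{-c\min(q,\lambda^2|\omega|^2)-|\omega|^2/(2n^2)\}.
$$
Fourier inversion bounds the second derivatives of $f_i$ by $C\lambda^{-4}$. It bounds each marginal by $C/\lambda$ and the second derivative of each marginal by $C\lambda^{-3}$. Part (iii) follows from the inequality $|\nabla f|^2\le2f\sup\|\nabla^2f\|$, valid for nonnegative $f$. ∎

Let $N(I)$ be the number of agents with $Y_i^A\in I$. The next two lemmas hold equally for the receiver effects.

**Lemma B.4.** *For each $\varepsilon>0$, the following hold w.o.p.*

*(i) $N(I)\le n^{1+\varepsilon}\max(|I|,\delta)$ for every interval $I$.*

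*(ii) $N(I)\le8N(I')+n^{3/10+4\varepsilon}$ for all intervals $I,I'$ of equal length whose union has diameter at most $n^{-1/3+\varepsilon}$.*

*Proof.* By Chernoff's bounds, a sum $S$ of independent indicators satisfies $S\le2\mathbb ES+n^\varepsilon$ and $\mathbb ES\le2S+n^\varepsilon$ w.o.p. We apply this within blocks, to polynomially many intervals with endpoints in $\delta\mathbb Z$.

(i) Deleting the dyads inside $\mathcal B$ changes each $\xi_i$, $i\in\mathcal B$, by $O_\prec(\lambda)$ and makes these vectors independent. By the Berry–Esseen theorem and Lemma B.2, an interval of length $\lambda$ therefore contains $O_\prec(q\lambda)$ of the $Y_i^A$ with $i\in\mathcal B$. By Lemma B.3, the same holds for the conditional means of the $U_i^A$.

Now let $|I|=\delta$. Each $U_i^A$ falls in $I$ with conditional probability at most $C\delta/\lambda$. This probability is negligible unless its conditional mean is within $n^{\varepsilon'}\lambda$ of $I$, for arbitrarily small $\varepsilon'>0$. The count in the block is thus $O_\prec(q\delta)$. Sum over blocks, use Lemma B.3(i), and cover longer intervals by intervals of length $\delta$.

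(ii) Each marginal density satisfies $f(s)\le2f(s')+C\lambda^{-3}|s-s'|^2$. Hence
$$
\Pr(U_i^A\in I\mid\mathcal F_{\mathcal B})\le2\Pr(U_i^A\in I'\mid\mathcal F_{\mathcal B})+Cn^{-7/10+3\varepsilon}.
$$
The two Chernoff bounds give the claim for the $U_i^A$ and grid intervals, with error $Cn^{3/10+3\varepsilon}$. By (i), passing to the $Y_i^A$ and arbitrary endpoints changes the counts by $O_\prec(n\delta)=O_\prec(n^{3/10})$. ∎

**Lemma B.5.** *For $0<\nu\le1$, let $K(\nu)$ be the first stage of BS applied to the $Y_i^A$ at which every cell has variance at most $\nu$. Then $K(\nu)\prec\nu^{-1/2}$.*

*Proof.* Consider the best split of a cell with $m$ points and variance above $\nu$. Let $m_1<m_2$ be the means of the two parts, and let $b\le(m_2-m_1)^2/4$ be the between-part variance.

Center the points. If the $j$th largest point $y$ is positive, splitting off the top $j$ points gives between-part variance at least $(j/m)y^2$. Hence $y^2\le bm/j$. Treating the negative points alike gives $\nu<2b(1+\ln n)$, so that
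$$
(m_2-m_1)/2\ge\{\nu/(2+2\ln n)\}^{1/2}.
$$
The midpoint $(m_1+m_2)/2$ separates the two parts, since otherwise moving one point would improve the split. Use these midpoints to divide the line. Each cell at stage $K(\nu)$ then has its own interval, which contains a data point and is at least as long as the displayed bound. By Lemma B.2, all data points lie in $K_0^A$ windows of length $O_\prec(1)$. This bounds the number of intervals. ∎

**Proof of Theorem 3.2.** Add $2L_n(\hat\vartheta_n)$ to the criterion. Take $\nu=n^{-2/3}$ and the stages $K(\nu)$ on both sides, which lie in the grid w.o.p. Replacing the estimates by their cell means is feasible, and by (B.1) it loses at most $Cn\nu$. Therefore
$$
2\{L_n(\hat\vartheta_n)-L_n(\hat\vartheta_{\hat K})\}+p_n(\hat K^A+\hat K^B)\prec n^{1/3}.
$$
This gives $\hat K^A,\hat K^B\prec n^{1/3}$. By (B.1), it also gives $n\|\hat\vartheta_{\hat K}-\hat\vartheta_n\|^2\prec n^{-2/3}$. At least half of the $Y_i^A$ are thus within $O_\prec(n^{-1/3})$ of one of $\hat K^A$ points. Lemma B.4(i) implies that $\hat K^A\ge n^{1/3-\varepsilon}$ w.o.p. for each $\varepsilon>0$. The same holds for $\hat K^B$. ∎

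**Proof of Theorem 3.3.** Put $w=n^{-1/3+1/100}$, $K_n=n^{1/3+1/100}$, and $\varepsilon=1/1000$.

*Step 1: Reduction to rounding errors.* Let $r_i^A$ be $Y_i^A$ minus the center of its cell. We take the center to be the mean for a wide cell and the midrange otherwise. Define $r_i^B$ similarly. Then $\|(0,r)\|\le Cw$ w.p.a.1.

The point $\hat\vartheta_n-n^{-1/2}(0,r)$ is feasible and constant on cells. By (B.1), the post-grouping estimator satisfies $\|\hat\vartheta_{\mathcal C}-\hat\vartheta_n\|\le Cw/\sqrt n$. Hence $\|\hat\vartheta_{\mathcal C}-\hat\vartheta_n\|_\infty\le Cw$, and it is interior.

Let $\Gamma$ be the centered version of $\sqrt n(\hat\vartheta_{\mathcal C}-\hat\vartheta_n)+(0,r)$. This direction is constant on cells, so the derivative of $L_n$ along it vanishes at both estimators. Lemma B.1(ii) gives
$$
c\|\Gamma\|^2\le Q_n(\Gamma,\Gamma)=Q_n((0,r),\Gamma)+O_P(w^2)\|\Gamma\|.
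$$
Since $w^2=o(n^{-1/2})$, it suffices to prove that $Q_n((0,r),\Gamma)=o_P(n^{-1/2})\|\Gamma\|$, uniformly over directions $\Gamma=(t,d)$ that are constant on cells. By symmetry, we need only show that
$$
\sum_ir_i^AT_i=o_P(\sqrt n)\|\Gamma\|,\qquad
T_i=(J_id_i)_1+\frac1n\sum_{j\ne i}\{W^\gamma(x_i,x_j)(t,\check d_j)\}_1.\tag{B.6}
$$
As a vector in $\mathbb R^n$, $T$ has norm at most $C\sqrt n\|\Gamma\|$. Its second part is a linear combination of $O(n)$ nonrandom vectors with bounded entries, and the absolute values of the coefficients sum to at most $C\|\Gamma\|$. We call these the *fixed vectors*.

*Step 2: Discretization.* For each cell, take the largest interval with endpoints in $\delta\mathbb Z$ that lies in the convex hull of its $Y$-values at distance more than $n^\varepsilon\delta$ from both ends. The interval may be empty. Call the resulting sender and receiver intervals, with a mark on those from wide cells, a *template*. There are at most $\exp(CK_n\ln n)$ possible templates.

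By Lemma B.3(i), w.o.p. an agent whose coordinate of $U_i$ falls in a template interval belongs to the corresponding cell. Call $i$ *exceptional* if either coordinate falls in no interval. Such an agent is within $3n^\varepsilon\delta$ of an end of its cell. By Lemma B.4(i), there are at most $CK_nn^{1+2\varepsilon}\delta$ exceptional agents, and
$$
w^2K_nn^{1+2\varepsilon}\delta=n^{-1/30+3/100+2\varepsilon}\to0.\tag{B.7}
$$
If $U_i^A$ lies in an unmarked interval, let $\tilde r_i$ be $U_i^A$ minus its midpoint. Otherwise, let $\tilde r_i=0$. The assumption on wide cells, (B.7), and $n^{1+2\varepsilon}\delta^2\to0$ give $\sum_i(r_i^A-\tilde r_i)^2=o_P(1)$.

Define $\tilde T_i$ by setting each coordinate of $d_i$ to zero, in the term $(J_id_i)_1$ only, when the corresponding coordinate of $U_i$ lies in no template interval. Then $|\tilde T|\le C\sqrt n\|\Gamma\|$, and $\tilde T_i=T_i$ unless $i$ is exceptional. By (B.7) and the Cauchy–Schwarz inequality, we may replace $(r^A,T)$ by $(\tilde r,\tilde T)$ in (B.6).

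*Step 3: Conditional means.* Fix a nonrandom template and a block $\mathcal B$. Condition on $\mathcal F_{\mathcal B}$ and, for every $i\in\mathcal B$, on $U_i^B$ and on which template interval, if any, contains $U_i^A$. The $\tilde r_i$ are then independent and bounded by $w$. Their conditional means $m_i$ satisfy
$$
|m_i|\le Cw^2\lambda^{-2}f_i(U_i)^{-1/2}.\tag{B.8}
$$
To see this, put $\varrho=w\lambda^{-2}f_i(U_i)^{-1/2}$. If $\varrho$ is below a small constant, Lemma B.3(iii) shows that the conditional density on the interval is uniform up to a factor $1+O(\varrho)$. Otherwise, (B.8) follows from $|m_i|\le w$.

The bound (B.8) does not depend on the template. W.o.p. each $U_i$ lies in a disk of radius $n^\varepsilon\lambda$ about $\mathbb E[U_i\mid\mathcal F_{\mathcal B}]$. The expectation of $1/f_i(U_i)$ on that event is at most the area of the disk. Thus, uniformly over templates,
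$$
\sum_im_i^2=O_P(n^{1+2\varepsilon}w^4\lambda^{-2})=o_P(1).
$$
The means therefore contribute $o_P(\sqrt n)\|\Gamma\|$ to (B.6).

*Step 4: Fluctuations.* Under the same conditioning, the first part of $(\tilde T_i)_{i\in\mathcal B}$ ranges over a known subspace of dimension at most $2K_n$. Enlarge this subspace by the restriction of one fixed vector. Apply Hoeffding's inequality on a $1/2$-net of its unit sphere, which has at most $5^{2K_n+1}$ points. For any $C'$, there is a $C$ such that the squared norm of the projection of $(\tilde r_i-m_i)_{i\in\mathcal B}$ on this subspace exceeds $Cw^2K_n\ln n$ with probability at most $\exp(-C'K_n\ln n)$.

Take a union bound over templates, fixed vectors, and blocks. Summed over the blocks, the squared norms of the projections are at most
$$
Cw^2K_n(n/q)\ln n=Cn^{-2/15+3/100}\ln n\to0.
$$
The Cauchy–Schwarz inequality, applied to the first part of $\tilde T$ and to each fixed vector, now gives $\sum_i(\tilde r_i-m_i)\tilde T_i=o_P(\sqrt n)\|\Gamma\|$. This proves (B.6). Hence $\|\Gamma\|=o_P(n^{-1/2})$, and the first component of $\Gamma$ is $\sqrt n(\hat\theta_{\mathcal C}-\hat\theta_n)$. ∎

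**Proof of Theorem 3.4.** Theorem 3.2 bounds the number of cells, so it remains to control the wide ones. Let $\varepsilon=1/1000$ and $\nu=n^{-2/3+\varepsilon}$. By Lemma B.5 and Theorem 3.2, w.p.a.1 $K(\nu)\le\min(\hat K^A,n^{1/3})$. The selected partition then refines the one at stage $K(\nu)$. Refinement cannot increase the total sum of squares of wide cells, so it suffices to consider that stage.

Take a wide cell with $m$ members. Its $Y$-values have variance at most $\nu$ and span more than $n^{-1/3+1/100}$, which is much larger than $\sqrt\nu$. The interval $I$ of length $4\sqrt\nu$ centered at their mean contains at least $3m/4$ of them. The interior of their convex hull contains an interval $I'$ of the same length at distance $10\sqrt\nu$ from the mean. Chebyshev's inequality gives $N(I')\le m/100$. Lemma B.4(ii) then implies $m\le2n^{3/10+4\varepsilon}$.

On the scale of $Y$, the wide cells therefore have total sum of squares at most
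$$
2\nu n^{1/3}n^{3/10+4\varepsilon}=2n^{-1/30+5\varepsilon}\to0.
$$
This is $o(1/n)$ on the scale of $\hat A$. The receiver side is identical. Apply Theorems 3.3 and 3.1. ∎

**Proof of Theorem 4.1.** *The first splits.* The $\hat A_i$ are uniformly consistent. A union of two or more true groups thus has variance bounded away from zero, while a single group has variance $o_P(1)$. Such unions are split first.

Suppose that the best split of such a union, with means $m_1<m_2$, divides group $k$. It lowers the sum of squares by at least $cn$, so $m_2-m_1\ge c$. Since the midpoint separates the parts, $a_{0,k}=(m_1+m_2)/2+o_P(1)$. Move the larger part of group $k$ to the other side. With the centers held fixed, the sum of squares changes by $o_P(n)$. Recentering the receiving side then lowers it by at least $cn$, a contradiction. Thus w.p.a.1 the first $K_0^A-1$ splits recover the true groups. The same holds for receivers.

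*The later splits.* By the central limit theorem and the dyad-deletion argument in the proof of Theorem 3.1, the empirical law of $(x_i,\xi_i)$ converges in probability to that of $(x,\xi)$, together with its second moments. By Lemma B.2, so does that of $(x_i,\sqrt n(\hat\gamma_i-\gamma_{0,i}))$. We argue along subsequences on which this convergence is almost sure.

The limit laws within groups have positive analytic densities. Hence the within-interval sum of squares, divided by $n$, converges uniformly over endpoints in $[-\infty,\infty]$. The best population cuts of an interval lie in a compact subset of its interior. They are finite in number because the criterion is analytic and nonconstant. Induction on the splits shows that $\mathcal T_K$ is finite and contains every limit point of the sample configurations. Let $\tau_n$ be the element nearest to the sample configuration.

*The refit.* The true parameter is constant on cells, so $L_n(\hat\vartheta_K)\ge L_n(\vartheta_0)$. Lemma B.1(i) gives consistency in $\|\cdot\|$. Every cell has at least $cn$ members, so consistency also holds in $\|\cdot\|_\infty$. In a shrinking sup-norm neighborhood of $\vartheta_0$, Lemma B.1(ii) gives
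$$
\frac2n\{L_n(\vartheta_0+\Delta/\sqrt n)-L_n(\vartheta_0)\}=\frac2n\sum_i\xi_i^\top J_id_i-Q_n(\Delta,\Delta)+o_P(\|\Delta\|+\|\Delta\|^2).
$$
On directions that are constant on cells, the coefficients of this quadratic differ by $o_P(1)$ from those of the strictly concave quadratic (4.1) for $\tau_n$. This proves both expansions.

Without cuts, the linear term in (4.1) is zero. With a sender cut $s$ in group $k$, take $d^A=\mathbf 1\{k(x)=k,\xi^A>s\}$ and $d^B=0$, and center. Since
$$
\mathbb E[(J(x)\xi)_1\mid x,\xi^A]=\xi^A/\sigma^2(x),\tag{B.9}
$$
the linear term is positive, so $\Lambda_\tau>0$. Receiver cuts are treated in the same way. ∎

We also record a bound for underfitting. If $K^A<K_0^A$ or $K^B<K_0^B$, some true group value is at distance at least $c$ from every fitted value. By Lemma B.1(i), w.o.p. and uniformly over such $K$,
$$
L_n(\hat\vartheta_K)\le L_n(\vartheta_0)-cn^2.\tag{B.10}
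$$

**Proof of Theorem 4.2.** (i) The map $(t,d(x,\xi))\mapsto(-t,-d(x,-\xi))$ preserves both the feasible space and (4.1). Uniqueness of the maximizer gives $t_\tau=0$.

(ii) Let $m(x)=\mathbb E[d_\tau\mid x]$. In group $k$,
$$
m^A(x)=\text{constant}+\sum_sj_s\Phi(-s/\sigma(x)),
$$
where $j_s$ is the jump at cut $s$. Suppose that this is constant on the support. By analyticity in $y=1/\sigma$, we then have $\sum_sj_ss\,e^{-s^2y^2/2}=0$ for all $y$. These exponentials are linearly independent for distinct $|s|$, so the jump at each unmatched cut is zero, a contradiction. Hence $Q((t_\tau,m),(t_\tau,m))>0$.

After the placebo is added, its coordinate is zero if and only if the old maximizer satisfies the new first-order condition. Because $\eta^\dagger$ is independent of everything else and has mean zero, this condition is
$$
Q((0,h),(t_\tau,m))=0.
$$
The left side is a continuous linear functional of $h$. The old first-order condition for $t$ gives $Q((t_\tau,0),(t_\tau,m))=0$. At $h=m$, the functional therefore equals $Q((t_\tau,m),(t_\tau,m))>0$. Its kernel is a closed hyperplane.

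(iii) Let $x=(X,k,l)$, where $X$ is uniform on $[0,1]$ and independent of the labels under $\mu$. Take the single covariate $V_{i,j}=\varepsilon X_i+\eta_{i,j}$, with i.i.d. uniform $\eta_{i,j}$. Set $\beta_0=1$, $\rho_0=0$, $a_{0,k}=\varepsilon k$, and $b_{0,l}=\varepsilon l$, and take any $\alpha_0>0$.

The limiting objects remain defined at $\varepsilon=0$ if the labels are retained. There $J$ is constant, and $\xi^A$ has the same normal law in every group. Its unique best cut is zero, and each half has smaller variance than the whole. Population BS therefore halves every sender group and then makes one nonzero cut, reaching $K^A=2K_0^A+1$.

By (B.9), the first-order conditions of (4.1) at each of these stages are solved by
$$
t=0,\qquad d^B=0,\qquad d^A=\mathbb E[\xi^A\mid\text{cell}]/(\sigma^2J_{11}).
$$
This function jumps at every cut, and $\Lambda_\tau$ is strictly largest at the last stage. As $\varepsilon\to0$, the configurations approach those at $\varepsilon=0$, by the argument in the proof of Theorem 4.1. The solutions of (4.1) are continuous in $\varepsilon$ and the cuts. For a fixed small $\varepsilon>0$, every $\tau\in\mathcal T_{\bar K}$ therefore has a jump at an unmatched cut, and has a larger $\Lambda_\tau$ than any configuration at an earlier stage.

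For this $\varepsilon$ and fixed $l$, $J(x)$ depends on $x$ through $a=\varepsilon(k+X)$. It extends to a positive definite analytic function of $a\in\mathbb R$. Since $P_{i,j}=\Phi(\pi_{i,j})\Phi(-\pi_{j,i}-\alpha_0)$, we have $J_{11}\to0$ as $a\to-\infty$. Thus $\sigma^2\ge1/J_{11}$ is a nonconstant analytic function of $a$, and it takes infinitely many values in each group.

Add a placebo whose $h$ avoids the finitely many hyperplanes given by (ii). At $h=0$, the values $\Lambda_\tau$ are unchanged, so we can scale $h$ down until their strict ordering is preserved. Theorem 4.1 and (B.10) then give $\hat K=\bar K$ w.p.a.1. Since $t_\tau\ne0$ for every $\tau\in\mathcal T_{\bar K}$, the claim follows. ∎

**Proof of Theorem 4.3.** W.p.a.1, $\hat\vartheta_{K_0}$ is the oracle estimator and has log-likelihood at least $L_n(\vartheta_0)$. In both parts, (B.10) therefore excludes underfitting.

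(i) By Lemmas B.1(ii) and B.2, together with (B.2),
$$
\frac2n\{L_n(\hat\vartheta_n)-L_n(\vartheta_0)\}=\frac1n\sum_i\xi_i^\top J_i\xi_i+o_P(1)\overset p\to2.
$$
No choice of $K$ can thus improve $2L_n$ over $K_0$ by more than $2n+o_P(n)$. W.p.a.1 this is less than the penalty for one surplus group.

(ii) By Theorem 4.1, one surplus group improves $2L_n$ by at least $cn$ w.p.a.1, while its penalty is $o(n)$. ∎
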